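# Periodic Bandits and Unannounced Network Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless device may know of $K$ networks while at most $s$ are in range at any time. Oh, Meetoo Appavoo and Gilbert proposed Periodic EXP4 for network selection. It has regret $\tilde O(\sqrt{PKT})$ over $T$ time steps against periodic patterns with $P$ labels. In their simulations, a device that is never told which networks are in range eventually does as well as one that is told. A device that is told can replace $K$ by $s$ in the bound. We ask how much of this saving is possible without being told.

We consider adaptive adversaries, with $K\ge 8$ and $2\le s\le K$. Suppose a day of $D$ slots is cut into $P\ge2$ equal segments with an unknown offset, and the game lasts at least $K$ days. We show that, within a factor $O(\log T)$, the minimax regret is
$$\sqrt{sPT}+\min\{(PK)^{2/3}T^{1/3},\,KD\}.$$
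A polynomial-time algorithm attains this against all daily schedules whose segments have length at least $D/P$. If instead the period is an unknown integer at most $P$, and $P$ is sufficiently large in terms of $T/P\ge 4K$, essentially no saving is possible: the regret is $\Omega(\sqrt{PKT})$ even for $s=2$.

## 1 Introduction

In the adversarial *multi-armed bandit* problem, a player repeatedly picks one of $K$ arms and sees only the reward of that arm. Oh, Meetoo Appavoo and Gilbert [1] modeled wireless network selection in this way and introduced *periodic regret*. The player competes with policies that choose a partition of time from a set $F$ and then play one arm on each part. For partitions with at most $P$ labels, their algorithm Periodic EXP4 has regret $O(\sqrt{PKT\log K+KT\log|F|})$. They also showed that $\Omega(\sqrt{PKT})$ is unavoidable.

That lower bound needs all $K$ arms to pay rewards at the same time. A mobile device faces a different situation: most of the networks it knows are out of range, and selecting one of them pays nothing. If at most $s$ are in range and the device is told which, it effectively has $s$ arms. Even if it is not told, a known result for sparse bandits [3] gives regret $\tilde O(\sqrt{sPT}+PK)$ when $F$ consists of a single partition. One might expect the same for any reasonably small $F$.

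The following example shows the difficulty. A device has found a decent network, and each probe of another network wastes a slot. Within a fixed segment of the day, the decent network builds up a lead, so the device can probe less and less often. Now suppose the segment boundaries are unknown, and the hours during which the decent network works drift a little later every few days. There is then always a candidate segment in which that network has no lead, and the device must keep probing.

### 1.1 Contributions

We determine the cost of this effect. Throughout, $K\ge8$ and $2\le s\le K$. The results on daily schedules assume $P\ge 2$, a day length $D$ divisible by $P$, and at least $K$ days.

Our main result concerns $P$ equal daily segments with an unknown offset. The minimax regret against adaptive adversaries is
$$\tilde\Theta\Big(\sqrt{sPT}+\min\{(PK)^{2/3}T^{1/3},\,KD\}\Big)$$
(Theorems 1 and 3). The same rate holds when the segments are arbitrary arcs of length at least $D/P$. For that larger class, with $P\ge3$, the lower bound holds even for oblivious adversaries. As an example, take $P=s=2$, with $K$ slots per segment and $K$ days. The regret is $\tilde\Theta(K^{4/3})$. Periodic EXP4 guarantees $\tilde O(K^{3/2})$, while knowing either the offset or the available networks gives $\tilde O(K)$.

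The upper bound comes from a new algorithm. It records the reward forgone by each neglected arm in *tokens*, and explores an arm less often where it holds many tokens. The exponent $1/3$ arises from the area of a staircase in the grid of days and slots.

We then apply our lower bound method to the two sets of partitions used in [1].

- For the equal, aligned segments of their experiments, the regret is $\tilde\Omega((PK)^{3/4}T^{1/4})$ in an explicit range of parameters (Theorem 4). This does not match our upper bound.
- For the periods $1,\dots,P$, the regret is $\Omega(\sqrt{PKT})$ even with two available networks, provided $T/P\ge4K$ and $P$ is exponentially large in terms of $T/P$. Quasi-polynomially large $P$ suffices at the loss of a factor $(T/P)^{o(1)}$ (Theorem 5).

## 2 Related work

Periodic EXP4 is an efficient implementation of EXP4 [2]. With unrestricted rewards and $N$ experts, the minimax regret is now known to be $\Theta(\sqrt{KT\log(N/K)})$ for $N\ge 2K$ and sufficiently large $T$, by an upper bound of Kale [8] and a lower bound of Chase, Ito and Mehalel [9]. Periodic rewards with unknown periods have also been studied in a stochastic model [15]. These results do not address sparsity. In sleeping bandits [13], the available arms are announced.

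Kwon and Perchet [4] studied bandits with at most $s$ nonzero rewards per step. Bubeck, Cohen and Li [3] obtained regret $O(\sqrt{sT\log K}+K\log T)$ against the best fixed arm.

Two papers are closest to ours. Zheng, Luo, Diakonikolas and Wang [5] showed that sparsity does not help against policies that may switch arms $S$ times at arbitrary moments: the regret is $\Omega(\sqrt{SKT})$ even for $s=2$. Erez, Cohen, Koren, Mansour and Moran [6] obtained $\tilde O(\min\{|\Pi|+\sqrt{sT},\sqrt{KT\log|\Pi|}\})$ for a finite policy class $\Pi$. They proved tightness for $s=1$ on specially constructed classes and left structured classes as an open direction. Our classes have at least $K^P$ policies, and our main rate can be polynomially smaller than both terms in their bound. Later work [7] treats sample complexity with i.i.d. data.

Several ingredients of our proofs come from earlier work. Hiding a good arm behind a moderately good default arm is the idea of the lower bounds in [5, 6]. Withdrawing the hidden arm once it is found appears in Qian and Wei [11], building on Marinov and Zimmert [10]. Our algorithm uses the specialist update of Freund, Schapire, Singer and Warmuth [12]. Exploring an arm at a rate inverse to its deficit is familiar from Abe and Long [14] and from log-barrier methods [3, 6]. What we add is the token accounting, its geometric analysis, and the arrangements of hard time steps for periodic partitions.

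## 3 Wireless Network Selection with Unannounced Availability

The mobility experiment of [1] has nine networks, of which at most three are accessible to a device at once. It compares two versions of Periodic EXP4. The optimized version selects only among accessible networks. The vanilla version may select any network, and receives zero if that network is inaccessible.

We model the information available to the vanilla version. At time $t\in[T]$, an adversary chooses rewards $x_1(t),\dots,x_K(t)\in[0,1]$, of which at most $s$ are nonzero. The device selects an arm $a(t)$ and observes only $x_{a(t)}(t)$. As in [1], the adversary may be *adaptive*: it sees past choices but not the current one. An *oblivious* adversary fixes all rewards in advance.

## 4 Sparse Periodic Bandit Problem

Let $F$ be a set of partition functions $f:[T]\to[P]$. Following [1], the periodic regret is the pseudo-regret
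$$R_F(T)=\max_{f\in F}\ \max_{\theta:[P]\to[K]}\ E\Big[\sum_{t=1}^T x_{\theta(f(t))}(t)-\sum_{t=1}^T x_{a(t)}(t)\Big].$$
We write $R^*(F)$ for its minimax value over algorithms and adaptive adversaries with at most $s$ nonzero rewards per step. We always assume $K\ge8$ and $2\le s\le K$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide logarithmic factors.

### 4.1 Daily schedules

Time consists of $n$ days of $D=Pm$ slots, numbered $0,\dots,D-1$, so $T=nD$. For daily schedules we assume $P\ge2$ and $n\ge K$. A *daily partition* cuts the cycle of slots into arcs, and labels each time step by the arc containing its slot. We consider three sets.

- $F_{\rm all}$ contains every daily partition whose arcs all have length at least $m$.
- $F_{\rm shift}$ contains the $m$ rotations of the partition into $P$ arcs of length $m$. It models a clock that is not aligned with the environment.
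- $F_{\rm eq}$ contains, for each $\tau\le P$, the partition that labels slot $z$ by $1+\lfloor\tau z/D\rfloor$. The experiments of [1] use this set.

Both $F_{\rm shift}$ and $F_{\rm eq}$ are subsets of $F_{\rm all}$. We put
$$N=nm=T/P,\qquad \Psi=\min\{K^{2/3}N^{1/3},\,Km\},$$
$$\Gamma=P\big(\sqrt{sN}+\Psi\big)=\sqrt{sPT}+\min\{(PK)^{2/3}T^{1/3},\,KD\}.$$

### 4.2 Unknown period

The set $F_{\rm per}$ contains the partitions $t\mapsto 1+(t\bmod\tau)$ for $\tau=1,\dots,P$. This is the motivating example of [1].

## 5 The Token Algorithm

### 5.1 Reduction to blocks

Cut the day into $P$ *blocks* of $m$ consecutive slots. A partition in $F_{\rm all}$ has at most one boundary strictly inside a block. Within a block, every policy therefore plays one arm on a prefix of the slots and one arm on the remaining suffix.

We run a separate copy of the algorithm on each block. A copy sees $N$ time steps, each described by a day in $[n]$ and a position in $[m]$. Let $\mathcal I$ be the set of nonempty prefixes and suffixes of $[m]$.

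### 5.2 The algorithm, memory and running time costs

The algorithm keeps a weight for every pair of an interval $I\in\mathcal I$ and an arm $i$. Arms with enough weight are played in proportion to it. The other arms are only explored, and their weights never decrease. Instead, they receive a token whenever a well-weighted arm earns a reward.

**Algorithm 1** (one block, with parameter $\lambda\ge2K$).

Initially $w(I,i)=1$ for all $I$ and $i$, and no arm has tokens. At a time step with position $z$:

1. Let $u_i=\sum_{I\ni z}w(I,i)$ and $U=\sum_i u_i$. Call arm $i$ *heavy* if $u_i\ge 2U/\lambda$, and *light* otherwise. Let $H$ be the set of heavy arms, and put $\bar p_i=u_i/\sum_{j\in H}u_j$ for $i\in H$.
2. For each light arm $i$, count its tokens at positions $\le z$ and its tokens at positions $\ge z$. Let $h_i$ be the smaller count, and put $p_i=1/(\lambda+h_i)$.
3. Let $\gamma=\sum_{i\notin H}p_i$, and put $p_i=(1-\gamma)\bar p_i$ for $i\in H$.
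4. Play an arm $a\sim p$ and observe its reward $x_a$. Declare a *success* with probability $x_a$. Without a success, change nothing.
5. On a success with $a$ heavy, put $\xi_a=1/(\lambda p_a)$ and $Z_a=1+\bar p_a(e^{\xi_a}-1)$. For every $I\ni z$, multiply $w(I,a)$ by $e^{\xi_a}$, and then divide $w(I,i)$ by $Z_a$ for all $i\in H$. Give every light arm one token at position $z$.
6. On a success with $a$ light, multiply $w(I,a)$ by $e$ for every $I\ni z$. Choose $h_a$ tokens of arm $a$ at positions $\le z$ and $h_a$ at positions $\ge z$, and delete all chosen tokens. The two choices may overlap.

Since $\lambda\ge2K$, some arm is heavy and $\gamma\le1/2$. Hence every heavy arm has $p_i\ge1/\lambda$. Storing tokens as counts per position, the $P$ copies keep $O(DK)$ numbers in total and use $O(mK)$ arithmetic operations per time step.

### 5.3 Regret of the algorithm

A success of a light arm $i$ has probability $x_i/(\lambda+h_i)$. It raises $\lambda\ln w(I,i)$ by $\lambda$ and removes at least $h_i$ tokens from $I$. In expectation, these two effects together account for the whole reward $x_i$, however rarely the arm is explored.

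The cost of exploration is charged to tokens. Few tokens are deleted, because rewards are sparse. Among the tokens that survive, only those in a thin staircase can have been created at a high exploration rate.

**Theorem 1.** *Let $P\ge2$ and $n\ge K$. With $\lambda=2K+\sqrt{sN}+\Psi$ on each block, Algorithm 1 has $R_{F_{\rm all}}(T)=O(\Gamma\log T)$ against every adaptive adversary with at most $s$ nonzero rewards per step.*

The proof is in Appendix A.1.

## 6 Lower Bounds

### 6.1 Lower bound from a ladder

All of our lower bounds for adaptive adversaries use one combinatorial object. A *ladder* for $F$ is a collection of disjoint sets of time steps, called *rungs*, divided into groups. Each group $\omega$ has a partition $f_\omega\in F$ and a deadline $t_\omega$, such that:

1. Every rung lies entirely inside or entirely outside $[t_\omega]$, and the rungs of $\omega$ lie inside.
2. Each rung of $\omega$ is contained in one label class of $f_\omega$, and that class meets no other rung inside $[t_\omega]$.

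On each rung, the device must either search for a hidden arm at cost about $K$, or risk missing that arm for the whole rung.

**Lemma 2.** *If $F$ has a ladder with at most $G$ groups, then*
$$R^*(F)\ \ge\ \frac1{36}\sum_{\text{rungs }B}\min\Big\{K,\frac{|B|}{G}\Big\}.$$

The proof, in Appendix A.2, uses at most two nonzero rewards per step.

### 6.2 Lower bounds for daily schedules

The drifting example of the introduction is a ladder with $L$ groups, each having $\Theta(P)$ rungs of size about $N/L^2$. Lemma 2 then gives about $P\min\{KL,N/L^2\}$, which is largest at $L\approx(N/K)^{1/3}$.

**Theorem 3.** *Let $P\ge2$ and $n\ge K$. Then $R^*(F_{\rm shift})=\Omega(\Gamma)$. If $P\ge3$, the minimax regret for $F_{\rm all}$ is $\Omega(\Gamma)$ even against oblivious adversaries.*

In $F_{\rm eq}$, the boundaries of different partitions do not move in step, so our ladder needs more groups.

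**Theorem 4.** *Let $L=\lfloor(T/(PK))^{1/4}\rfloor$, and suppose $2\le L\le\min\{P/2,m,n\}$. Then*
$$R^*(F_{\rm eq})=\Omega\big((PK)^{3/4}T^{1/4}/\log P\big).$$

These are proved in Appendices A.3 and A.4.

### 6.3 Lower bound for an unknown period

A staircase occupies only a small part of the time steps. Residue classes of different periods allow a ladder to occupy a constant fraction of them.

**Theorem 5.** *Let $T=nP$ for an integer $n\ge4K$.*

*(a) If $P\ge4n^{2\sqrt{n/K}}$, then $R^*(F_{\rm per})=\Omega(\sqrt{PKT})$.*

*(b) There is an absolute constant $C$ such that, if $P\ge n^{C\log n}$, then $R^*(F_{\rm per})\ge\sqrt{PKT}\cdot n^{-C/\log\log n}$.*

The proof is in Appendix A.5.

### 6.4 Analysis of Bounds

Two baselines help to interpret these results. If the available networks are announced, replace any advice to play an unavailable network by advice to play an available one, and run EXP4 with $s$ arms. This gives $\tilde O(\sqrt{sPT})$ for each of our four sets of partitions. If the partition is known, run the algorithm of [3] separately on each label.

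| Availability | Partitions | Regret |
|---|---|---|
| announced | $F_{\rm all}$ or $F_{\rm per}$ | $\tilde O(\sqrt{sPT})$ |
| unannounced | one known partition | $\tilde O(\sqrt{sPT}+PK)$ |
| unannounced | $F_{\rm shift}\subseteq F\subseteq F_{\rm all}$ | $\tilde\Theta(\sqrt{sPT}+\min\{(PK)^{2/3}T^{1/3},KD\})$ |
| unannounced | $F_{\rm per}$, as in Theorem 5(a) | $\Omega(\sqrt{PKT})$ and $O(\sqrt{PKT\log K})$ |

Ignoring logarithms, a device that knows the partition reaches the announced rate once $T/P\ge K^2/s$. With an unknown offset, it does so exactly when $T/P$ exceeds $\min\{K^4/s^3,\,K^2m^2/s\}$.

In the regime of Theorem 5(a), sparsity can improve the bound of [1] by at most a factor $O(\sqrt{\log K})$. These are worst-case statements, and they do not conflict with the simulations of [1], whose environment repeats every day.

## 7 Conclusion

We have found, within a logarithmic factor, the cost of unannounced availability for daily schedules with an unknown offset or with free boundaries. For a sufficiently long unknown period, we have shown that sparsity gives essentially no improvement over Periodic EXP4.

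Three questions remain open. For $F_{\rm eq}$, the additional term lies between $(PK)^{3/4}T^{1/4}$ and $(PK)^{2/3}T^{1/3}$ in the range of Theorem 4. For $F_{\rm per}$, we do not know the rate when $P$ and $T/P$ are polynomially related. We also do not know the rates for $F_{\rm shift}$, $F_{\rm eq}$ and $F_{\rm per}$ against oblivious adversaries.

## A Appendix: Theoretical Results and Proofs

### A.1 Regret of the Token Algorithm

Fix a block. Sums over $t$ range over its $N$ time steps, and $z(t)$ is the position of step $t$. Statements about a single step are conditional on the entire past and on the current reward vector, so the adversary may be adaptive. We omit $t$ where it is clear. Put
$$y=\sum_{j\in H}\bar p_jx_j.$$
The expected reward of the algorithm in a step is at least $(1-\gamma)y$.

**Lemma 6.** *For every $I\in\mathcal I$ and every arm $i$,*
$$E\sum_{t:\,z(t)\in I}\big(x_i(t)-y(t)\big)\le\lambda\ln(2mK)+\frac{6sN}{\lambda}.$$

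*Proof.* Let $W$ be the sum of all weights, initially at most $2mK$. Line 5 preserves $W$, by the choice of $Z_a$. Line 6 increases $W$ by $(e-1)u_a\le4W/\lambda$. It is executed with probability $\sum_{j\notin H}p_jx_j\le s/\lambda$. Hence, at the end of the game,
$$E\ln W\le\ln(2mK)+4sN/\lambda^2. \tag{1}$$

Define the potential
$$V=\lambda\ln w(I,i)-\#\{\text{tokens of arm }i\text{ with position in }I\}.$$
It starts at zero and is always at most $\lambda\ln W$. We bound its expected increment in three cases.

*Case $z\notin I$.* The weight is unchanged and no token is added in $I$, so $V$ does not decrease.

*Case $z\in I$ and $i$ heavy.* The tokens of arm $i$ are unchanged. The expected increment is
$$x_i-\lambda\sum_{j\in H}p_jx_j\ln Z_j.$$
Since $\xi_j\le1$, we have $\ln Z_j\le\bar p_j(\xi_j+\xi_j^2)$. Also $\lambda p_j\xi_j=1$, and $\bar p_j\xi_j=1/(\lambda(1-\gamma))\le2/\lambda$. So the expected increment is at least $x_i-y-2s/\lambda$.

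*Case $z\in I$ and $i$ light.* With probability $(1-\gamma)y$, line 5 adds one token and leaves $w(I,i)$ unchanged. With probability $p_ix_i$, line 6 is applied to arm $i$. The interval $I$ contains either all positions $\le z$ or all positions $\ge z$, so $V$ then rises by at least $\lambda+h_i=1/p_i$. Nothing else changes $V$. The expected increment is at least $x_i-y$.

Summing the increments and applying (1) proves the lemma. ∎

The next lemma is the source of the exponent $1/3$.

**Lemma 7.** *Let $S\subseteq[n]\times[m]$ and $\lambda\ge2$. For $(d,z)\in S$, let $\rho(d,z)$ be the number of points $(d',z')\in S$ with $d'<d$ and $z'\ge z$. Then*
$$\sum_{(d,z)\in S}\frac1{\lambda+\rho(d,z)}\ \le\ \Phi:=\min\Big\{\frac m\lambda+5\sqrt{\frac N\lambda},\ m\ln(n+1)\Big\}.$$
*By reflection, the same holds with $z'\le z$ in place of $z'\ge z$.*

*Proof.* The $k$-th point of $S$ at a given position has $\rho\ge k-1$. Each position therefore contributes at most $\sum_{k=1}^n1/(k+1)\le\ln(n+1)$, which gives the second bound.

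For real $v>0$, let $S_v$ be the set of points of $S$ with $\rho<v$. We claim that
$$|S_v|\le m+3\sqrt{vN}. \tag{2}$$
This is trivial if $v>N$, so assume $v\le N$. Divide the days into consecutive batches of $g=\lceil\sqrt{vn/m}\rceil$ days, the last possibly shorter. Let $z_j$ be the largest position such that the batches before batch $j$ contain at least $v$ points of $S$ at positions $\ge z_j$. Put $z_j=0$ if there is none. The sequence $z_j$ is nondecreasing and at most $m$.

Every point of $S_v$ in batch $j$ has position greater than $z_j$. By the maximality of $z_{j+1}$, fewer than $v$ of these points have position greater than $z_{j+1}$. So batch $j$ contains at most $v+g(z_{j+1}-z_j)$ points of $S_v$. Summing over batches,
$$|S_v|\le v(n/g+1)+gm\le 2\sqrt{vN}+v+m,$$
which proves (2).

Finally, the sum in the lemma equals $\int_0^\infty|S_v|(\lambda+v)^{-2}\,dv$. By (2), this is at most $m/\lambda+\frac{3\pi}{2}\sqrt{N/\lambda}$. ∎

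**Lemma 8.** $E\sum_t\gamma(t)y(t)\le4sN/\lambda+4K\Phi$.

*Proof.* When a token is created for arm $i$, assign it the *price* $p_i=1/(\lambda+h_i)$. Line 5 is executed with probability $(1-\gamma)y\ge y/2$, and it creates tokens of total price $\gamma$. So the left side is at most twice the expected total price of all tokens.

In one step, the expected number of deleted tokens is at most $\sum_{i\notin H}2h_ip_ix_i\le2s$. Each price is at most $1/\lambda$. Thus the tokens that are eventually deleted have expected total price at most $2sN/\lambda$.

Now fix an arm $i$, and let $S$ be the set of (day, position) pairs of its tokens that are never deleted. For $(d,z)\in S$, let $\rho^+$ and $\rho^-$ count the points of $S$ from earlier days at positions $\ge z$ and $\le z$, respectively. All of those tokens were present when the token at $(d,z)$ was created, so at that time $h_i\ge\min\{\rho^+,\rho^-\}$. Its price is therefore at most
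$$\frac1{\lambda+\rho^+}+\frac1{\lambda+\rho^-}.$$
By Lemma 7, the surviving tokens of arm $i$ have total price at most $2\Phi$, on every run. Summing over arms completes the proof. ∎

*Proof of Theorem 1.* On a block, a policy uses one arm on each of at most two disjoint intervals of $\mathcal I$ that cover $[m]$. By Lemmas 6 and 8, the regret on the block is at most
$$2\lambda\ln(2mK)+16sN/\lambda+4K\Phi.$$
Since $N\ge K$, we have $K\le\Psi$, so $\lambda=O(\sqrt{sN}+\Psi)$. Also $\ln(2mK)\le\ln T$ and $sN/\lambda\le\sqrt{sN}$.

If $\Psi=Km$, then $K\Phi\le\Psi\ln(n+1)$. Otherwise $\lambda\ge\Psi=K^{2/3}N^{1/3}$, and $Km\le N$ gives
$$K\Phi\le N/\lambda+5K\sqrt{N/\lambda}\le\sqrt N+5\Psi.$$
In both cases the block has regret $O((\sqrt{sN}+\Psi)\log T)$. Summing over the $P$ blocks proves the theorem. ∎

### A.2 Lower Bound from a Ladder

Fix an algorithm, and let $R$ be its worst-case regret. For each rung $B$, draw $\theta_B$ uniformly and independently from $\{2,\dots,K\}$. Define an adversary as follows.

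- At a time step in $B$, arm 1 pays $1/2$.
- At a time step in $B$, arm $\theta_B$ pays 1 unless it was played at an earlier step of $B$.
- All other rewards are zero.

For each fixed value of $(\theta_B)_B$, this is a legal adaptive adversary. We may therefore let the comparison policy depend on $(\theta_B)_B$ and average its regret. The average is at most $R$.

Let $\pi_B$ be the probability that $\theta_B$ is played during $B$. Let $M_B$ be the number of steps of $B$ at which an arm other than 1 is played. We first show that
$$E[M_B]\ge K\pi_B/2. \tag{3}$$

Condition on the random bits of the algorithm and on $\theta_{B'}$ for all $B'\ne B$. Consider the run in which no hidden arm pays in $B$. Let $i_1,\dots,i_J$ be the distinct arms other than 1 that this run plays in $B$, in order of first play. The true run makes the same choices up to and including the first play of $\theta_B$ in $B$.

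So $\theta_B$ is played with conditional probability $J/(K-1)$. Moreover, $M_B\ge k$ if $\theta_B=i_k$, and $M_B\ge J$ if $\theta_B$ is not in the list. The conditional expectation of $M_B$ is thus at least
$$\frac{J(J+1)/2+J(K-1-J)}{K-1}=\frac J{K-1}\Big(K-\frac{J+1}2\Big)\ge\frac J{K-1}\cdot\frac K2 .$$
This proves (3).

Since $K\ge8$, the expected regret on $B$ against the constant arm 1 is
$$\tfrac12E[M_B]-\pi_B\ge K\pi_B/8\ge0. \tag{4}$$
The constant policy is available under every partition. Summing (4) over the rungs gives
$$32R\ge K\cdot\#\{B:\pi_B>1/4\}. \tag{5}$$

Next fix a group $\omega$, and change the adversary so that all rewards after $t_\omega$ are zero. Nothing changes up to time $t_\omega$. By (4) and the first ladder condition, the algorithm earns at most as much as arm 1 in expectation.

Consider the following policy under $f_\omega$. For each rung $B$ of $\omega$ with $\pi_B\le1/4$, it plays $\theta_B$ on the label class containing $B$. On all other classes it plays arm 1. By the second ladder condition, this policy is well defined, and its reward differs from that of arm 1 only on these rungs. At each step of such a rung, its expected reward is at least $1-\pi_B\ge3/4$, compared with $1/2$ for arm 1. Hence
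$$4R\ge\sum_{B\in\omega:\ \pi_B\le1/4}|B|.$$
Averaging over the groups gives $4R\ge\sum_{B:\,\pi_B\le1/4}|B|/G$. Adding (5) proves Lemma 2. ∎

### A.3 Lower Bound for Daily Schedules

**The term $\sqrt{sPT}$.** We use Theorem 2 of [1], whose proof uses an oblivious adversary. With $k\ge 2$ arms and a single partition $f$ whose classes each have at least $k/(4\ln\frac43)$ steps, it gives minimax regret $\Omega\big(\sum_\ell\sqrt{k|f^{-1}(\ell)|}\big)$.

Apply it with $k=s$ to the partition into $P$ blocks, whose classes have $N\ge s$ steps. Give the other $K-s$ arms reward zero. These arms cannot help, since a play of one of them can be replaced by a play of arm 1 while reporting reward zero to the algorithm. This gives $\Omega(\sqrt{sPT})$.

**Choice of parameters.** It remains to prove the bound $\Omega(P\Psi)$. Let
$$L=\big\lfloor\min\{(N/K)^{1/3},m\}\big\rfloor\ge1,$$
so that $KL\ge\Psi/2$. If $L>n$, then $N\ge KL^3>K^4$. In that case $\Psi\le\sqrt N$, and the first term already suffices.

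Assume therefore that $L\le n$. Put $g=\lfloor n/L\rfloor$ and $\beta=\lfloor m/L\rfloor$. For $0\le j<L$, *stage* $j$ consists of days $jg+1,\dots,(j+1)g$. We have
$$g\beta/L\ge N/(4L^3)\ge K/4. \tag{6}$$

**Unknown offset.** For $0\le u<\lfloor P/2\rfloor$, let the rung $B_{j,u}$ consist of the slots
$$[\,2um+j\beta,\ 2um+(j+1)\beta\,)$$
on the days of stage $j$. Group $j$ contains the rungs of stage $j$. Its deadline is the end of that stage, and its partition is the rotation by $j\beta$.

The label class containing $B_{j,u}$ is the arc $[2um+j\beta,\ 2um+j\beta+m)$. This arc lies within $[2um,2um+2m)$, so it meets only rungs $B_{j',u}$ with $j'\ge j$. Those with $j'>j$ come after the deadline. We thus have a ladder with $L$ groups and $L\lfloor P/2\rfloor$ rungs of size $g\beta$. Lemma 2 and (6) give
$$R^*(F_{\rm shift})=\Omega(PKL)=\Omega(P\Psi).$$

**Oblivious adversary.** Let $P\ge3$. For $0\le u<\lfloor P/3\rfloor$, *zone* $u$ is the set of slots $[3um,3um+3m)$. Define $B_{j,u}$ as above, with $3um$ in place of $2um$. Choose the rewards independently for each zone.

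- With probability $1/2$, the zone is *plain*: arm 1 pays $1/2$ on all of its rungs.
- Otherwise, draw a stage $j$ and an arm $\theta\in\{2,\dots,K\}$ uniformly. Arm 1 pays $1/2$ on $B_{0,u},\dots,B_{j,u}$, and arm $\theta$ pays 1 on $B_{j,u}$.

All other rewards are zero.

Consider the policy that plays $\theta$ on the arc $[3um+j\beta,\ 3um+j\beta+m)$ of each zone that is not plain, and arm 1 elsewhere. The gaps between these arcs have length at least $m$, so its partition is in $F_{\rm all}$. The policy plays a best arm at every time step. The regret is therefore a sum of nonnegative contributions from the zones.

Fix a zone $u$. Let $\mu_j$ be the expected number of plays of arms other than 1 in $B_{j,u}$, given that the zone is plain. In the plain case, the zone contributes $\frac12\sum_j\mu_j$.

Now suppose $(j,\theta)$ is drawn, and couple the run with the plain one by fixing the other zones and the algorithm's random bits. The two runs agree through the end of $B_{j,u}$ unless $\theta$ is played there. Averaged over $\theta$, this has probability at most $\mu_j/(K-1)$. If it does not happen, the zone contributes at least $g\beta/2$. The expected contribution of the zone is thus at least
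$$\sum_{j=0}^{L-1}\Big[\frac{\mu_j}4+\frac{g\beta}{4L}\Big(1-\frac{\mu_j}{K-1}\Big)_+\Big]\ \ge\ \frac L4\min\Big\{K-1,\frac{g\beta}L\Big\}\ \ge\ \frac{KL}{16},$$
by (6). Summing over zones, some fixed table of rewards forces regret $\Omega(PKL)=\Omega(P\Psi)$. This completes the proof of Theorem 3. ∎

### A.4 Lower Bound for Equal Aligned Segments

Take $L$ as in Theorem 4, and define $g$, $\beta$ and the stages from it as in Appendix A.3. We use only the $L$ partitions with $P-L<\tau\le P$. Their arcs start at the slots $\lceil\ell D/\tau\rceil$ for $0\le\ell<\tau$, and have lengths between $m$ and $2m$.

Let *strip* $k$ be the set of slots $[k\beta,(k+1)\beta)$. Call a strip *marked* if one of these arcs starts in it.

**Counting marked strips.** There are at least $PL/2$ pairs $(\tau,\ell)$. If the arcs of $(\tau,\ell)$ and $(\tau',\ell')$ start in the same strip, then $|\ell D/\tau-\ell'D/\tau'|<\beta$, and hence
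$$|\ell\tau'-\ell'\tau|<P/L.$$

Fix $\tau$ and $\tau'$, and let $\delta=\gcd(\tau,\tau')$. The integer $\ell\tau'-\ell'\tau$ is a multiple of $\delta$, and each value is attained by at most $\delta$ pairs $(\ell,\ell')$. So at most $2P/L+\delta$ pairs $(\ell,\ell')$ start in a common strip.

The terms with $\tau=\tau'$ contribute at most $PL$ to the sum of $\delta$ over all $(\tau,\tau')$. For $\tau\ne\tau'$ we have $\delta<L$, and at most $2L/\delta$ of our values of $\tau$ are multiples of $\delta$. These terms contribute at most $\sum_{\delta<L}4L^2/\delta$.

Altogether, $O(PL\log P)$ ordered pairs of arcs start in a common strip. By the Cauchy–Schwarz inequality, $\Omega(PL/\log P)$ strips are marked.

**The ladder.** Given a residue $\sigma$ modulo $6L$, assign a marked strip $k$ to stage $j\in\{0,\dots,L-1\}$ if $k\equiv\sigma+2j\pmod{6L}$. Choose $\sigma$ so that at least one sixth of the marked strips are assigned.

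For each assigned strip $k$, choose an arc that starts in it, say from partition $\tau$. Create a rung consisting of strip $k+1$ on the days of the assigned stage $j$. Put this rung in group $(j,\tau)$, whose partition is $\tau$ and whose deadline is the end of stage $j$.

Since $2\beta\le m$, the chosen arc contains strip $k+1$. Since $2m\le4L\beta$, it is contained in strips $k,\dots,k+4L$. Relative to $\sigma$, these strips have distinct residues $2j,\dots,2j+4L<6L$. A rung of stage $j'$ has relative residue $2j'+1$. So the arc meets no rung of an earlier stage and no other rung of stage $j$, and we have a ladder.

It has at most $L^2$ groups and $\Omega(PL/\log P)$ rungs. Each rung has size $g\beta\ge N/(4L^2)\ge KL^2/4$. Lemma 2 gives $R^*(F_{\rm eq})=\Omega(PKL/\log P)$, which is Theorem 4. ∎

### A.5 Lower Bound for an Unknown Period

**Lemma 9.** *Let $T=nP$. Let $q_1,\dots,q_k\ge2$ be pairwise coprime, with product $Q$ and maximum $r$. If $KQ^2\le n$ and $P\ge4n^{2r}$, then*
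$$R^*(F_{\rm per})\ge e^{-k}PKQ/432.$$

*Proof.* Number the time steps $0,\dots,T-1$. Let $b=8nrQ$. Then $b\le8nQ^2\le n^2$, so $b^r\le P/4$. Write $t_1,\dots,t_r$ for the lowest $r$ digits of $t$ in base $b$, starting from the least significant. Call $t$ *safe* if all of these digits lie in $[2nQ,\ b-2nQ)$.

Let $A$ be the set of safe $t$ such that, for each $i\le k$, exactly one of the digits $t_1,\dots,t_{q_i}$ is divisible by $q_i$. If that digit has index $j_i$, we say that $t$ has *type* $(j_1,\dots,j_k)$. There are $Q$ types.

*The set $A$ is large.* Among any $b^r$ consecutive time steps, the fraction that are safe is $(1-\frac1{2r})^r\ge\frac12$. The safe range has length divisible by $Q$, so the digits of a uniformly random safe step among them are independent and uniform modulo $Q$. By the Chinese remainder theorem, such a step lies in $A$ with probability
$$\prod_{i}(1-1/q_i)^{q_i-1}\ge e^{-k}.$$
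Disjoint runs of $b^r$ steps cover at least half of the horizon, so $|A|\ge e^{-k}T/4$.

*A period for each type.* Let $\tau_0$ be the least multiple of $b^r$ that is at least $P/2$. Given a type $(j_1,\dots,j_k)$, choose $v\in\{0,\dots,Q-1\}^r$ such that, for each $i$, the vector $v$ is congruent modulo $q_i$ to the $j_i$-th unit vector. Put
$$\tau=\tau_0+\sum_{j=1}^rv_jb^{j-1}.$$
Then $P/2\le\tau\le P$.

Suppose $t\in A$ has this type, and that $t'=t+u\tau$ also lies in $A$, for an integer $u$. Then $|u|<2n$, so $|uv_j|<2nQ$. As $t$ is safe, no carries occur, and the lowest $r$ digits of $t'$ are $t_j+uv_j$.

Modulo $q_i$, only digit $j_i$ can have changed. The other digits among the first $q_i$ are therefore still not divisible by $q_i$. Since $t'\in A$, digit $j_i$ must still be divisible by $q_i$, which forces $q_i\mid u$. This holds for every $i$. Hence $t'$ has the same type as $t$, and $Q\mid u$.

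*The ladder.* For each type, take the residue classes modulo its period $\tau$ that contain a step of that type. Let their intersections with $A$ be the rungs of one group, with partition $t\bmod\tau$ and with the end of the game as deadline. By the previous paragraph, the rungs partition $A$ and form a ladder with at most $Q$ groups. Each rung has at most $2n/Q+1\le3n/Q$ steps.

Using $KQ^2\le n$, every rung $B$ satisfies
$$\min\{K,|B|/Q\}\ge|B|\,KQ/(3n).$$
Lemma 2 now gives
$$R^*(F_{\rm per})\ge\frac1{36}\cdot\frac{e^{-k}T}4\cdot\frac{KQ}{3n}=\frac{e^{-k}PKQ}{432}.\qquad∎$$

*Proof of Theorem 5.* Note that $PK\sqrt{n/K}=\sqrt{PKT}$.

For (a), apply Lemma 9 with $k=1$ and $q_1=\lfloor\sqrt{n/K}\rfloor\ge2$.

For (b), let $q_1,\dots,q_k$ be the first $k$ primes, with $k$ maximal subject to $KQ^2\le n$. Chebyshev's estimates give $r=O(\log n)$, so the hypothesis $P\ge4n^{2r}$ holds when $C$ is large enough. From $k!\le Q\le n$ we get $k=O(\log n/\log\log n)$. By maximality of $k$ and Bertrand's postulate, $Q\ge\sqrt{n/K}/(2r)$. Lemma 9 then gives
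$$R^*(F_{\rm per})\ge\frac{\sqrt{PKT}}{864\,r\,e^k}\ge\sqrt{PKT}\cdot n^{-C/\log\log n}$$
for a sufficiently large absolute constant $C$. ∎
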